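# The Efficiency Bound for Double Randomization in Two-Sided Marketplaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multiple randomization design with $I$ buyers and $J$ sellers, the variance of every estimator splits as $v^B/I+v^S/J+v^{BS}/(IJ)$. We determine how far covariates can lower the three coefficients. We assume local interference, bounded outcomes, bounded covariates of fixed dimension, and treated fractions bounded away from zero and one. Every sequence of such populations has a subsequence converging to an exchangeable array, and we attach three constants to the limit. On average over populations sampled from the limit, no design-unbiased estimator of finite variance, linear or otherwise, has a coefficient below the corresponding constant. A single exactly unbiased estimator achieves all three constants asymptotically along every convergent sequence. It needs no smoothness, no rank condition and no restriction on $I/J$. The estimator fits a separate regression for every buyer and every seller, and it can improve on the best pooled regression adjustment by an unbounded factor.

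## 1 Introduction

Multiple randomization designs (MRDs) measure direct and spillover effects by randomizing both sides of a marketplace [Baj+21, Joh+22, Mas+26]. They are often underpowered, which makes covariate adjustment important. Sudijono, Lei, Masoero, Vijaykumar, Imbens and McQueen [Sud+26] found the best adjustment among those that subtract a linear function of the covariates, with a slope shared by all pairs in an exposure group. They asked what nonlinear adjustments could add. Behind that question is a more basic one: how precise can any unbiased analysis of an MRD be, and which estimator is that precise? We answer it for each of the three sources of variance in the design.

### 1.1 Background

There are $I$ buyers and $J$ sellers. The assignment vectors $W^B\in\{0,1\}^I$ and $W^S\in\{0,1\}^J$ are independent complete randomizations. Exactly $I_s=\pi_sI$ buyers receive state $s$, and $J_t=\rho_tJ$ sellers receive state $t$.

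Under *local interference*, pair $(i,j)$ has four potential outcomes $y^{st}_{ij}$, and we observe the one with $(s,t)=(W_i^B,W_j^S)$. The states $11,10,01,00$ are the groups tr, ib, is, cc of [Sud+26]. Each pair also has a covariate $X_{ij}$. A *population* is a fixed array $(X,y)$.

**Estimands.** Write $\langle A\rangle$ for the average entry of a matrix. For fixed coefficients $c_{st}$, the target is
$$\tau=\sum_{s,t}c_{st}\langle y^{st}\rangle .$$
The direct effect has $c_{st}=(-1)^{s+t}$, and the total effect is $\langle y^{11}-y^{00}\rangle$. The two spillover effects have the same form.

**Variance coefficients.** An estimator $T$ is a measurable function of the covariates, assignments and observed outcomes. Let $\mathbb E_W$ denote expectation over the design. We call $T$ *unbiased* if $\mathbb E_WT=\tau$ for every population. Put
$$T^B=\mathbb E_W[T\mid W^B]-\mathbb E_WT,\qquad T^S=\mathbb E_W[T\mid W^S]-\mathbb E_WT,$$
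and $T^{BS}=T-\mathbb E_WT-T^B-T^S$. These parts are orthogonal, so
$$\operatorname{Var}_W(T)=\frac{v^B(T)}I+\frac{v^S(T)}J+\frac{v^{BS}(T)}{IJ},\tag{1}$$
where $v^B=I\operatorname{Var}_WT^B$, $v^S=J\operatorname{Var}_WT^S$ and $v^{BS}=IJ\operatorname{Var}_WT^{BS}$. Any of the three terms can dominate, so we minimize all of them.

### 1.2 Motivation: the direct effect

Say that effects are *additive* if
$$y^{st}_{ij}=y_{ij}+u_i^s+u_j'^{\,t}+\lambda_{st}.\tag{2}$$
This allows spillovers to vary across buyers and sellers while the direct effect is constant. Under (2), the best pooled adjustment of [Sud+26] for the direct effect has variance proportional to the residual sum of squares of
$$y_{ij}\sim \text{buyer effect}+\text{seller effect}+X_{ij}^\top\gamma .$$
We show that, when leverages are small, one can instead reach the residual sum of squares of
$$y_{ij}\sim \text{buyer effect}+\text{seller effect}+X_{ij}^\top(\gamma_i+\gamma'_j).\tag{3}$$
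The estimator that does so remains exactly unbiased when (2) fails.

The reason is that each buyer takes part in an experiment over sellers. That buyer's outcomes with some sellers are legitimate predictors of its outcomes with the others, although they are post-treatment variables. The same holds for each seller.

The difference matters in a sparse marketplace. If $X_{ij}$ indicates that a pair can interact, a buyer effect enters the outcome as $X_{ij}u_i$. This is a buyer-specific slope, and a pooled regression cannot remove it.

One might hope to go further and remove a product $u_iu_j'$ of latent factors by matrix completion. Our lower bound shows that an unbiased estimator cannot do this without help from the covariates. A nonparametric version of (3) is already optimal.

### 1.3 Contributions

All results are under Assumption 1 below.

1. *The efficiency bound.* For every limit of finite populations, we identify the least values of $v^B,v^S,v^{BS}$ over all unbiased estimators, on average over populations sampled from that limit. The bound holds at every sample size and degrades continuously with bias (Theorem 2(b)).
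2. *Universal attainment.* One exactly unbiased estimator achieves all three values along every convergent sequence of fixed populations (Theorem 2(a)). Uniformly over populations, each of its coefficients is asymptotically at most that of any pooled adjustment with bounded slopes (Corollary 3).
3. *Finite-sample theory.* For any choice of buyer-level and seller-level regressors, we compute the three coefficients up to explicit remainders (Theorem 1).
4. *Inference and other designs.* We give conservative intervals when the variance has order $1/\min(I,J)$ (Proposition 4). We also give a lower bound in two-way models that covers covariate-adaptive designs (Theorem 5).

Optimal coefficients give optimal total variance in two cases: when both first-order bounds are positive, and for the direct effect under (2) when the interaction bound is positive. If the first-order bounds vanish for another reason, we prove that the total variance is $o(1/I+1/J)$, but we do not determine its best rate.

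### 1.4 Related Work

**Multiple Randomization Designs.** Exact variances for unadjusted estimators are in [Mas+26]. The closest works are [Sud+26] and Tian, Liu, Shi and Ding [Tia+26]. The latter splits covariates into buyer, seller and interaction components and proves a first-order no-harm guarantee. Both study regressions with a fixed number of pooled slopes. Our comparison class contains all unbiased estimators.

**Efficiency in Experiments.** For a single population, the relevant bounds are those of Godambe and Joshi [GJ65] and Hahn [Hah98]. See [Arm22, BLST23] for their validity under general designs. Our lower bound extends the Godambe–Joshi orthogonality argument to two-way dependence.

The estimator applies the augmentation of [RRZ94] once on each side. Its "row plus column minus both" form resembles synthetic difference-in-differences [Ark+21]. Obtaining exact unbiasedness by sample splitting follows [AM13, WG18, Spi18], and splitting within treatment groups follows [LSLD25].

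**Exchangeable Arrays.** We use the sampling notion of convergence from graph limit theory [LS06, DJ08]. Learning latent types from a matrix appears, for other purposes, in [ZLZ17, LW22, HY24]. Our entropy argument is the pinning lemma of [Mon08, RT12].

### 1.5 Further Setup & Notation

**Assumption 1.** Outcomes lie in $[-1,1]$ and covariates lie in $[0,1]^p$, with $p$ fixed. For a fixed $\pi_*>0$, all $\pi_s,\rho_t\ge\pi_*$. All $I_s,J_t\ge2$.

Let $n=\min(I,J)$. The letter $C$ denotes constants depending only on $\pi_*$ and $c$. Primes mark seller-side objects.

Define the weights $\alpha_i^s=1\{W_i^B=s\}/\pi_s$ and $\beta_j^t=1\{W_j^S=t\}/\rho_t$. With $D_i=(W_i^B-\pi_1)/\sqrt{\pi_0\pi_1}$, we have
$$\alpha_i^s-1=\kappa_sD_i,\qquad \kappa_1=\sqrt{\pi_0/\pi_1},\quad\kappa_0=-\sqrt{\pi_1/\pi_0}.$$
Likewise $\beta_j^t-1=\kappa_t'D_j'$. Set
$$y^B=\sum_{s,t} c_{st}\kappa_sy^{st},\qquad y^S=\sum_{s,t} c_{st}\kappa_t'y^{st},\qquad y^{BS}=\sum_{s,t} c_{st}\kappa_s\kappa_t'y^{st}.\tag{4}$$

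**Matrix notation.** Products inside $\langle\cdot\rangle$ are entrywise, with buyer vectors indexed by $i$ and seller vectors by $j$. Elsewhere $\circ$ is the entrywise product.

As in [Sud+26], $\nu^B(A)$ and $\nu^S(A)$ are the variances of the row means and column means of $A$, with divisors $I-1$ and $J-1$. Also, $\nu^{BS}(A)$ is the sum of squares of the doubly centered matrix, divided by $(I-1)(J-1)$.

The unadjusted estimator is $\hat\tau_0=\sum c_{st}\langle\alpha^s\beta^ty^{st}\rangle$. Appendix A shows that
$$v^\theta(\hat\tau_0)=\nu^\theta(y^\theta),\qquad\theta\in\{B,S,BS\}.\tag{5}$$

## 2 Regression Adjustments with Buyer and Seller Slopes

Using only the covariates, choose a subspace of $\mathbb R^J$ for each buyer $i$ and a subspace of $\mathbb R^I$ for each seller $j$. Each must contain the constants and have dimension at most $d$. Call the orthogonal projections $G_i$ and $H_j$. For (3), each subspace is spanned by the constant vector and the covariates in that row or column.

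On $I\times J$ matrices, let $G$ apply $G_i$ to row $i$, and let $H$ apply $H_j$ to column $j$. Let $\Pi$ be the orthogonal projection onto the sum of their ranges, and put $K=G+H-\Pi$.

**Folds.** Split the treated buyers uniformly at random into parts of sizes $\lfloor I_1/2\rfloor$ and $\lceil I_1/2\rceil$, and split the control buyers likewise. The first parts form fold 1 and the second parts form fold 2. Split the sellers independently in the same way.

Fix $(s,t)$ and write $y,\alpha,\beta$ for $y^{st},\alpha^s,\beta^t$. Let $z_i$ be $\alpha_i$ minus the mean of $\alpha$ over the fold of $i$.

The training set $\mathcal T_k$ consists of the buyers in state $s$ outside fold $k$. Put $\omega_i^k=(I/|\mathcal T_k|)1\{i\in\mathcal T_k\}$. Define $z_j'$ and $\omega'^{\,l}$ for sellers in the same way.

**Predictions.** Let $\tilde y_j^k$ be the mean of column $j$ over $\mathcal T_k$. For $i$ in fold $k$ and $j$ in fold $l$, set
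$$\hat h_{ij}=\tilde y_j^k+\big[H_j\{\omega^k\circ(y_{\cdot j}-\tilde y_j^k\mathbf 1)\}\big]_i,\qquad \hat m_{ij}=\big[K\{(\omega^k\omega'^{\,l\top})\circ y\}\big]_{ij}.$$
Define $\hat g_{ij}$ like $\hat h_{ij}$, with the two sides exchanged. The estimate of $\langle y^{st}\rangle$ is
$$\hat\mu^{st}=\big\langle\alpha\beta y-z\beta\hat h-\alpha z'\hat g+zz'\hat m\big\rangle.\tag{6}$$
It uses only outcomes observed in group $(s,t)$. Let $\hat\tau_{G,H}$ be the average of $\sum c_{st}\hat\mu^{st}$ over the random splits.

Three kinds of quantities control the remainder:

- $\Lambda=\sum_{i,j}(G_i)_{jj}(H_j)_{ii}$ measures the overlap of the leverages.
- $L$ is the largest sum of squares in a row or column of any $y^{st}$.
- $\eta_B$ is the largest range within a column of $\sum_tc_{st}y^{st}$, over $s$. Similarly, $\eta_S$ is the largest range within a row of $\sum_sc_{st}y^{st}$, over $t$.

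**Theorem 1.** *Under Assumption 1, $\hat\tau=\hat\tau_{G,H}$ is unbiased. For every population,*
$$\Big|\sqrt{v^B(\hat\tau)}-\sqrt{\nu^B(y^B-Hy^B)}\Big|\le C\eta_B\sqrt{d/I},$$
$$\Big|\sqrt{v^S(\hat\tau)}-\sqrt{\nu^S(y^S-Gy^S)}\Big|\le C\eta_S\sqrt{d/J},$$
$$\Big|\sqrt{v^{BS}(\hat\tau)}-\sqrt{\nu^{BS}(y^{BS}-\Pi y^{BS})}\Big|\le C\sqrt{\frac{d(I+J)+\Lambda L}{IJ}}.$$
*For the direct effect under (2), $v^B(\hat\tau)=v^S(\hat\tau)=0$.*

If all leverages are within a constant factor of their averages, then $\Lambda=O(d^2)$ and every remainder is $O(d/\sqrt n)$. The interaction coefficient is then asymptotically that of the best population fit of (3), although this fit has up to $d(I+J)$ parameters.

With arbitrary subspaces, Theorem 1 does not promise that $v^B$ and $v^S$ decrease. The next section chooses subspaces that minimize all three coefficients.

## 3 Asymptotic Theory

Given a population, draw buyers $i_0,i_1,\dots$ and sellers $j_0,j_1,\dots$ independently and uniformly. This produces an infinite random array $(X_{i_kj_l},y_{i_kj_l})_{k,l\ge0}$, where $y_{ij}$ collects the four potential outcomes.

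**Assumption 2 (Finite Population Limit).** We have $n\to\infty$, the fractions $\pi_1,\rho_1$ converge, and the law of the sampled array converges weakly to a law $P$.

The array takes values in a compact metrizable space. Hence every sequence satisfying Assumption 1 with $n\to\infty$ has a subsequence satisfying Assumption 2. The assumption names a limit and imposes no model.

**The bound.** Let $(X_{kl},Y_{kl})_{k,l\ge0}\sim P$, and form $Y^B,Y^S,Y^{BS}$ as in (4). Write $\bar Y_{0\bullet}$ and $\bar Y_{\bullet0}$ for the limiting means of row $0$ and column $0$.

Let $\mathbb E_{-B}$ be conditional expectation given all covariates and all outcomes outside row $0$. Let $\mathbb E_{-S}$ be its analogue for column $0$. Define
$$\begin{aligned}v_*^B&=\mathbb E\big[\{(1-\mathbb E_{-B})\bar Y^B_{0\bullet}\}^2\big],\qquad v_*^S=\mathbb E\big[\{(1-\mathbb E_{-S})\bar Y^S_{\bullet0}\}^2\big],\\ v_*^{BS}&=\mathbb E\big[\{(1-\mathbb E_{-S})(1-\mathbb E_{-B})Y^{BS}_{00}\}^2\big].\end{aligned}\tag{7}$$
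The last expression is a conditional form of double centering. It removes what can be predicted without the buyer's outcomes, and then what can be predicted without the seller's.

A population is *sampled from $P$* if it is an $I\times J$ block of this array.

**The estimator.** Let $M=\lceil\sqrt{\log n}\rceil$. Divide $[0,1]^p$ into $M^p$ equal cubes, and let $[x]$ be the cube containing $x$.

1. Draw $R$ uniformly from $\{M,\dots,2M-1\}$. Draw *anchors* $i_1,\dots,i_R$ and $j_1,\dots,j_R$ uniformly with replacement, independently of the assignments.
2. For each seller $j$, partition the buyers by the value of $([X_{ij}],[X_{ij_1}],\dots,[X_{ij_R}])$. Merge all parts with fewer than $\sqrt I$ members into a largest part. Let $H_j$ average within the resulting parts.
3. Define $G_i$ symmetrically, using the anchor buyers and the threshold $\sqrt J$.
4. Let $\hat\tau_{\rm eff}$ be the average of $\hat\tau_{G,H}$ over step 1.

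The averaging only removes auxiliary randomness. The proofs show that one draw of anchors and folds is also unbiased and obeys the same upper bounds on total variance.

**Theorem 2 (Efficiency Bound).** *Suppose Assumptions 1 and 2 hold. The estimator $\hat\tau_{\rm eff}$ is unbiased, and the following hold for each $\theta\in\{B,S,BS\}$.*

*(a) Along the given sequence of populations, $\limsup v^\theta(\hat\tau_{\rm eff})\le v_*^\theta$.*

*(b) Fix $I,J$, evaluate (7) at the actual treated fractions, and sample the population from $P$. Let $T$ be any estimator with $\mathbb ET^2<\infty$ and $|\mathbb E_WT-\tau|\le\Delta$ on all populations. Then*
$$\mathbb E\,v^\theta(T)\ge v_*^\theta-C\Delta\sqrt{n_\theta},\qquad(n_B,n_S,n_{BS})=(I,J,IJ).$$

*(c) For populations sampled from $P$, $\mathbb E\,v^\theta(\hat\tau_{\rm eff})\to v_*^\theta$. Moreover,*
$$\frac{\mathbb E\operatorname{Var}_W(\hat\tau_{\rm eff})}{\inf_{T\text{ unbiased}}\mathbb E\operatorname{Var}_W(T)}\to1$$
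*in each of two cases: (i) $v_*^B,v_*^S>0$; (ii) $\tau$ is the direct effect, (2) holds $P$-almost surely, and $v_*^{BS}>0$.*

Some averaging over populations is unavoidable in (b). Subtracting a fixed guess of the potential outcomes gives an unbiased estimator with zero variance at that guess. The estimator $T$ in (b) may depend on $P$, whereas $\hat\tau_{\rm eff}$ does not.

To compare with pooled adjustments, let $\tilde X_{ij}\in\mathbb R^{3p}$ stack the centered row mean, the centered column mean and the doubly centered entry of $X$. Let $\hat\tau_\gamma$ be $\hat\tau_0$ applied to $y^{st}_{ij}-\tilde X_{ij}^\top\gamma_{st}$. With centered covariates, this class contains the fixed-slope versions of the estimators in [Sud+26] and [Tia+26].

**Corollary 3 (Uniform No-Harm).** *Fix $A<\infty$. As $n\to\infty$,*
$$v^\theta(\hat\tau_{\rm eff})\le\min_{\|\gamma\|\le A}v^\theta(\hat\tau_\gamma)+o(1),\qquad\theta\in\{B,S,BS\},$$
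*uniformly over all populations and designs satisfying Assumption 1.*

### 3.1 Conservative Variance Estimation and Inference

For a buyer $i$ in state $s$, let $\hat e_i$ be the average over anchors and folds of
$$J^{-1}\sum_{t,j}c_{st}\beta_j^t(y^{st}-\hat h^{st})_{ij}.$$
Define $\hat e_j'$ symmetrically, and put
$$\hat\sigma^2=\sum_i\big(\hat e_i/I_{W_i^B}\big)^2+\sum_j\big(\hat e_j'/J_{W_j^S}\big)^2.$$

**Proposition 4.** *Suppose Assumption 1 holds, $n\to\infty$, and $\liminf n\operatorname{Var}_W(\hat\tau_{\rm eff})>0$. Then*
$$(\hat\tau_{\rm eff}-\tau)/\operatorname{Var}_W(\hat\tau_{\rm eff})^{1/2}\Rightarrow\mathsf N(0,1).$$
*Normal intervals with standard error $\hat\sigma$ have at least their nominal coverage asymptotically.*

### 3.2 A Lower Bound for Arbitrary Designs

The argument behind Theorem 2(b) also applies without exchangeability or complete randomization. Fix the covariates. A *two-way model* is a random population
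$$y_{ij}^{st}=f_{ij}^{st}(U_i,V_j,\epsilon_{ij})\in[-1,1],$$
where all the latent variables are independent and the functions are arbitrary.

Decompose $y=m+a+b+r$ entrywise, with
$$m_{ij}=\mathbb Ey_{ij},\qquad a_{ij}=\mathbb E[y_{ij}\mid U_i]-m_{ij},\qquad b_{ij}=\mathbb E[y_{ij}\mid V_j]-m_{ij}.$$
Define the oracle
$$T^*=\sum_{s,t}c_{st}\big\langle m^{st}+\alpha^sa^{st}+\beta^tb^{st}+\alpha^s\beta^tr^{st}\big\rangle.$$

**Theorem 5.** *In a two-way model, let the assignments have any joint law that is independent of the latent variables and satisfies $\mathbb P(W_i^B=s,W_j^S=t)=\pi_s\rho_t$, with $\pi_s,\rho_t\ge\pi_*$. If $\mathbb ET^2<\infty$ and $T$ has bias at most $\Delta$ on all populations, then*
$$\Big|\mathbb E(T-\tau)^2-\mathbb E(T^*-\tau)^2-\mathbb E(T-T^*)^2\Big|\le C\Delta\sqrt{\operatorname{Var}T^*}.$$
*The value $\sigma_*^2=\mathbb E(T^*-\tau)^2$ is the same for all these designs.*

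Thus no stratification or rerandomization with the same exposure probabilities can take an unbiased estimator below $\sigma_*^2$.

## 4 Examples

Put $\chi=(\pi_0\pi_1\rho_0\rho_1)^{-1}$. In each example the four potential outcome matrices coincide. For the direct effect, this gives $y^{BS}=\sqrt\chi\,y$.

**Example 1 (Total Effect).** Let $u$ and $u'$ be sign vectors summing to zero. Take $X_{ij}=(1+u_iu_j')/2$ and $y_{ij}=(u_i+u_j')/2$.

All row and column means of $X$ are equal. By (5), every $\hat\tau_\gamma$ has $v^B\ge1/(4\pi_0\pi_1)$ and $v^S\ge1/(4\rho_0\rho_1)$.

In the limit array, $\bar Y_{0\bullet}=\bar Y_{1\bullet}(2X_{00}-1)(2X_{10}-1)$, so $v_*^B=0$. Symmetrically, $v_*^S=0$. Hence the variance of $\hat\tau_{\rm eff}$ is of smaller order than that of the best pooled adjustment.

**Example 2 (Direct Effect in a Sparse Marketplace).** Let $X$ be the adjacency matrix of any bipartite graph with all buyer degrees $k_B$ and all seller degrees $k_S$. Suppose it has $N$ edges and density $\varrho=N/(IJ)\le1/2$. Let $k=\min(k_B,k_S)\to\infty$, however slowly. Take
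$$y_{ij}=X_{ij}(u_i+u_j'+\epsilon_{ij}).$$
The summands are independent, centered and bounded by $1/3$, with fixed variances $\sigma_B^2$, $\sigma_S^2$ and $\sigma^2>0$. Theorem 5 gives $\sigma_*^2=\chi N\sigma^2/(IJ)^2$.

Use the subspaces of (3), so that $d=2$. Then
$$\mathbb E\|y-\Pi y\|_F^2\le N\sigma^2,\qquad \Lambda=\varrho^{-1}+(1-\varrho)^{-1}\le \frac{2N}{k_Bk_S},\qquad L\le\max(k_B,k_S).$$
Thus $d(I+J)+\Lambda L\le6N/k$, and Theorem 1 gives
$$\mathbb E\operatorname{Var}_W(\hat\tau_{G,H})=\sigma_*^2\{1+O(k^{-1/2})\}.$$
The estimator is therefore asymptotically optimal among unbiased estimators, over all the designs in Theorem 5.

For comparison, the doubly centered matrix of outcomes has expected sum of squares
$$N\{\sigma^2+(1-\varrho)(\sigma_B^2+\sigma_S^2)\}\{1+o(1)\}.$$
Each pooled covariate removes, in expectation, at most the largest eigenvalue of $\operatorname{Cov}(y)$. That eigenvalue is at most $k_B\sigma_B^2+k_S\sigma_S^2+\sigma^2=o(N)$. So the best pooled adjustment, with any fixed number of nonrandom covariates, loses a factor of at least
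$$1+(1-\varrho)(\sigma_B^2+\sigma_S^2)/\sigma^2-o(1).$$

**Example 3 (Interactive Effects).** Let $X$ be constant and $Y_{kl}=u_ku_l'$, with independent uniform signs. A rank-one fit predicts every outcome exactly from the others. Nevertheless, $v_*^{BS}=\chi$ for the direct effect, which is the limiting coefficient of $\hat\tau_0$. By Theorem 2(b), any asymptotic improvement on it requires worst-case bias of order at least $(IJ)^{-1/2}$.

## 5 Discussion

Efficient adjustment in an MRD uses two sources of information that pooled regressions leave out. A buyer's whole row of covariates describes that buyer, and the buyer's own outcomes reveal how it responds to the covariates. The same is true of sellers. Theorem 2 shows that these sources account for every unbiased reduction in the three limiting coefficients.

### 5.1 Directions for Future Research

**Rates.** The partition in Section 3 grows slowly because it must work for every population, and Theorem 2 gives no rate. In applications one would use Theorem 1 with a few chosen regressors. Choosing them from the data is not addressed here.

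**Vanishing First-Order Bounds.** When the covariates identify buyers and sellers well enough, $v_*^B=v_*^S=0$. The best total variance should then depend on how quickly those types can be learned, which the limit $P$ does not record.

**Heavy Tails and Second-Order Inference.** Our proofs use bounded outcomes. Proposition 4 also does not cover variances of order $1/(IJ)$.

## References

- [Ald81] D. Aldous. Representations for partially exchangeable arrays of random variables. *J. Multivariate Anal.*, 1981.
- [AM13] P. Aronow and J. Middleton. A class of unbiased estimators of the average treatment effect in randomized experiments. *J. Causal Inference*, 2013.
- [Ark+21] D. Arkhangelsky, S. Athey, D. Hirshberg, G. Imbens and S. Wager. Synthetic difference-in-differences. *Amer. Econ. Rev.*, 2021.
- [Arm22] T. Armstrong. Asymptotic efficiency bounds for a class of experimental designs. Preprint, 2022.
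- [Baj+21] P. Bajari et al. Multiple randomization designs. Preprint, 2021.
- [BLST23] Y. Bai, J. Liu, A. Shaikh and M. Tabord-Meehan. On the efficiency of highly stratified experiments. arXiv:2307.15181.
- [DJ08] P. Diaconis and S. Janson. Graph limits and exchangeable random graphs. *Rend. Mat. Appl.*, 2008.
- [GJ65] V. Godambe and V. Joshi. Admissibility and Bayes estimation in sampling finite populations I. *Ann. Math. Statist.*, 1965.
- [Hah98] J. Hahn. On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica*, 1998.
- [Háj60] J. Hájek. Limiting distributions in simple random sampling from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.*, 1960.
- [HY24] T. Hoshino and T. Yanagi. Estimating dyadic treatment effects with unknown confounders. arXiv:2405.16547.
- [Joh+22] R. Johari, H. Li, I. Liskovich and G. Weintraub. Experimental design in two-sided platforms: an analysis of bias. *Management Sci.*, 2022.
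- [Kal05] O. Kallenberg. *Probabilistic Symmetries and Invariance Principles.* Springer, 2005.
- [LS06] L. Lovász and B. Szegedy. Limits of dense graph sequences. *J. Combin. Theory B*, 2006.
- [LSLD25] X. Lu, L. Shi, H. Liu and P. Ding. Conditional cross-fitting for unbiased machine-learning-assisted covariate adjustment in randomized experiments. Preprint, 2025.
- [LW22] S. Li and S. Wager. Random graph asymptotics for treatment effect estimation under network interference. *Ann. Statist.*, 2022.
- [Mas+26] L. Masoero et al. Multiple randomization designs: estimation and inference with interference. 2026.
- [Mon08] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
- [RRZ94] J. Robins, A. Rotnitzky and L. Zhao. Estimation of regression coefficients when some regressors are not always observed. *JASA*, 1994.
- [RT12] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
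- [Spi18] J. Spiess. Optimal estimation when researcher and social preferences are misaligned. Working paper, 2018.
- [Sud+26] T. Sudijono, L. Lei, L. Masoero, S. Vijaykumar, G. Imbens and J. McQueen. Regression adjustments for double randomization in two-sided marketplaces. arXiv:2603.19480.
- [Tia+26] P. Tian, J. Liu, L. Shi and P. Ding. Causal inference in two-sided randomization designs: factorial regression, two-way clustering, and covariate adjustment. arXiv:2609.22761.
- [WG18] E. Wu and J. Gagnon-Bartsch. The LOOP estimator: adjusting for covariates in randomized experiments. *Eval. Rev.*, 2018.
- [ZLZ17] Y. Zhang, E. Levina and J. Zhu. Estimating network edge probabilities by neighbourhood smoothing. *Biometrika*, 2017.

## Appendix A. Variance Formulas

**Lemma A.1.** *Let $w_1,\dots,w_N$ be exchangeable with sum zero, where $N\ge2$. For fixed vectors $x_i$ in a Euclidean space,*
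$$\mathbb E\Big\|\sum_iw_ix_i\Big\|^2=\frac{N\,\mathbb Ew_1^2}{N-1}\sum_i\|x_i-\bar x\|^2\le2\,\mathbb Ew_1^2\sum_i\|x_i\|^2.$$

*Proof.* The zero sum forces $\mathbb Ew_1w_2=-\mathbb Ew_1^2/(N-1)$. Expand the square. ∎

Substituting $\alpha^s=1+\kappa_sD$ and $\beta^t=1+\kappa_t'D'$ gives
$$\hat\tau_0-\tau=\langle Dy^B\rangle+\langle D'y^S\rangle+\langle DD'y^{BS}\rangle.$$
These are the three parts in (1). Since $\mathbb ED_i^2=1$, Lemma A.1 gives, for any fixed matrix $A$,
$$\mathbb E\langle DA\rangle^2=\frac{\nu^B(A)}I,\qquad \mathbb E\langle D'A\rangle^2=\frac{\nu^S(A)}J,\qquad\mathbb E\langle DD'A\rangle^2=\frac{\nu^{BS}(A)}{IJ}.\tag{8}$$
The last identity uses the lemma once on each side. This proves (5).

## Appendix B. Proof of Theorem 1

We first work with one random split.

**Decomposition.** Define $\hat h$ and $\hat g$ for every pair by inserting potential outcomes in their formulas. Then $\hat h$ depends only on the buyer assignments and folds, and $\hat g$ only on those of the sellers. From (6),
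$$\begin{aligned}\hat\mu^{st}-\langle y\rangle={}&\langle(\alpha-1)y-z\hat h\rangle+\langle(\beta-1)y-z'\hat g\rangle\\&+\langle(\alpha-1)(\beta-1)y-z(\beta-1)\hat h-(\alpha-1)z'\hat g+zz'\hat m\rangle.\end{aligned}\tag{9}$$

Condition on the buyer folds, the buyer assignments outside fold $k$, and all seller variables. On fold $k$, the predictions $\hat h$ and $\hat m$ are then fixed, while $z$ is exchangeable with sum zero. The symmetric statement holds for sellers.

It follows that the first term of (9) is a centered function of buyer variables, and the second is a centered function of seller variables. The third has mean zero given either side. In particular, the estimator is unbiased.

The vectors $z$, $\omega^k-\mathbf 1$ and $\delta=z-(\alpha-\mathbf 1)$ are exchangeable with sum zero. The first two have entries bounded by $C$. Each fold contains half of each state up to rounding, so $|\delta_i|\le C/I$.

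**One column.** Suppose column $j$ has range at most $\eta$, and put $y^0=y_{\cdot j}-\bar y_{\bullet j}\mathbf 1$. Since $H_j\mathbf 1=\mathbf 1$, the prediction vector trained on $\mathcal T_k$ differs from $H_jy_{\cdot j}$ by
$$H_j\{(\omega^k-\mathbf 1)\circ y^0\}-(\tilde y_j^k-\bar y_{\bullet j})H_j(\omega^k-\mathbf 1).$$
By Lemma A.1, this has expected squared norm at most $C\eta^2\operatorname{tr}H_j\le Cd\eta^2$. Applying the lemma again, conditionally within each fold, we obtain
$$\mathbb E\|(\hat h-Hy)_{\cdot j}\|^2\le Cd\eta^2,\qquad\mathbb E\Big(\sum_iz_i(\hat h-Hy)_{ij}\Big)^2\le Cd\eta^2.\tag{10}$$

**Buyer and seller parts.** The first term of (9) is linear in $y$, with weights that do not depend on $t$. We may therefore sum over $t$ first and take $y=\sum_tc_{st}y^{st}$.

The term differs from $\langle(\alpha-1)(y-Hy)\rangle$ by $-\langle z(\hat h-Hy)\rangle-\langle\delta Hy\rangle$. By (10) and Jensen's inequality over $j$, the first error has second moment at most $Cd\eta_B^2/I^2$. The second error is unchanged by centering the columns of $y$, so Lemma A.1 bounds its second moment by $C\eta_B^2/I^3$. Summing over $s$,
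$$\big\|\text{buyer part}-\langle D(y^B-Hy^B)\rangle\big\|_{L^2}\le C\eta_B\sqrt d/I.\tag{11}$$
The seller part is symmetric.

**Interaction part.** Condition on the buyer variables and use Lemma A.1 and (10). This gives
$$\mathbb E\langle z(\beta-1)(\hat h-Hy)\rangle^2\le CdJ/(IJ)^2.$$
The corresponding error for $\hat g$ is at most $CdI/(IJ)^2$.

A row and a column share one entry, so $\operatorname{tr}(GH)=\Lambda$. Since $\Pi G=G$ and $\Pi H=H$,
$$\|K\|_F^2=2\operatorname{tr}(GH)+\operatorname{tr}\Pi-\operatorname{tr}G-\operatorname{tr}H\le2\Lambda.$$
Let $e_{ij}$ be the matrix units, and expand
$$\omega_i\omega_j'-1=(\omega_i-1)+(\omega_j'-1)+(\omega_i-1)(\omega_j'-1).$$
By Lemma A.1, $\mathbb E\|K\{(\omega^k\omega'^{\,l\top})\circ y\}-Ky\|_F^2$ is at most $C$ times
$$\sum_i\Big\|\sum_jy_{ij}Ke_{ij}\Big\|_F^2+\sum_j\Big\|\sum_iy_{ij}Ke_{ij}\Big\|_F^2+\sum_{i,j}y_{ij}^2\|Ke_{ij}\|_F^2.$$
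Each of these sums is at most $L\|K\|_F^2$, by Cauchy–Schwarz. On each of the four blocks of folds, condition on the folds and the training assignments, and apply Lemma A.1 on both sides. We get
$$\mathbb E\langle zz'(\hat m-Ky)\rangle^2\le C\Lambda L/(IJ)^2.$$

We have now replaced $\hat h,\hat g,\hat m$ by $Hy,Gy,Ky$. Replacing $z,z'$ by $\alpha-1,\beta-1$ costs at most $C\|y\|_F^2/(nIJ)^2$ in second moment. This is absorbed because $\|y\|_F^2\le nL$ and $\Lambda\ge1$. Finally, $y-Hy-Gy+Ky=y-\Pi y$. Therefore
$$\big\|\text{interaction part}-\langle DD'(y^{BS}-\Pi y^{BS})\rangle\big\|_{L^2}\le\frac{C\sqrt{d(I+J)+\Lambda L}}{IJ}.\tag{12}$$

**Conclusion.** Averaging over the splits sends the three parts of (9) to the three parts of $\hat\tau_{G,H}$ in (1). It preserves (11) and (12), by Jensen's inequality. The stated bounds follow from (8).

For the direct effect under (2), each $\sum_tc_{st}y^{st}$ is constant within columns. Hence $\eta_B=0$ and $Hy^B=y^B$, so $v^B=0$. Symmetrically, $v^S=0$. ∎

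## Appendix C. Proofs of the Lower Bounds

### C.1 Decoupling the potential outcomes

Consider a two-way model and a design as in Theorem 5. For each $\Theta\subseteq\{B,S\}$, we construct another random population with the same law of observed data.

Let $U_i^0,U_i^1$ be independent copies of $U_i$ if $B\in\Theta$, and one common copy otherwise. Define $V_j^0,V_j^1$ likewise, according to whether $S\in\Theta$. Let $\epsilon_{ij}^{st}$ have one independent copy for each value of those indices among $s,t$ whose side lies in $\Theta$.

The new population is $f_{ij}^{st}(U_i^s,V_j^t,\epsilon_{ij}^{st})$. Let $\Delta_\Theta$ be the design bias of $T$ on it, so $|\Delta_\Theta|\le\Delta$.

**Lemma C.1.** *Let $F=T-T^*$ or $F=T-\hat\tau_0$. Fix $i,j,s,t$. Let $\mathcal E$ be the event that requires $W_i^B=s$ if $B\in\Theta$, and $W_j^S=t$ if $S\in\Theta$. Let $\psi(U_i,V_j,\epsilon_{ij})$ be bounded. Suppose that $\mathbb E[\psi\mid V_j]=0$ if $B\in\Theta$, and that $\mathbb E[\psi\mid U_i]=0$ if $S\in\Theta$. Then*
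$$\mathbb E[F\,1_{\mathcal E}\,\psi(U_i,V_j,\epsilon_{ij})]=\mathbb E[\Delta_\Theta\,\psi(U_i^s,V_j^t,\epsilon_{ij}^{st})].$$

*Proof.* Call the copies indexed by the actual assignments *realized*. Given the assignments, the realized copies have the original joint law of the latent variables. Let $F_\Theta$ be $F$ evaluated at them, and let $\psi_\Theta=\psi(U_i^s,V_j^t,\epsilon_{ij}^{st})$.

On $\mathcal E$, the arguments of $\psi_\Theta$ are realized. Hence the left side equals $\mathbb E[F_\Theta1_{\mathcal E}\psi_\Theta]$.

Now fix an assignment outside $\mathcal E$. By symmetry, suppose $B\in\Theta$ and $W_i^B\ne s$. Then $U_i^s$ and $\epsilon_{ij}^{st}$ are unrealized and do not enter $F_\Theta$. Integrating them out makes $\psi_\Theta$ vanish. So the indicator $1_{\mathcal E}$ can be dropped.

Both $T^*$ and $\hat\tau_0$, evaluated at the realized copies, are design-unbiased for the estimand of the new population. Thus $\mathbb E_WF_\Theta=\Delta_\Theta$, which proves the lemma. ∎

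**Proof of Theorem 5.** We have
$$T^*-\tau=\sum_{s,t}c_{st}\langle(\alpha^s-1)a^{st}+(\beta^t-1)b^{st}+(\alpha^s\beta^t-1)r^{st}\rangle.$$
Group the $a$ terms by buyer, the $b$ terms by seller and the $r$ terms by pair. Given the assignments, these groups are orthogonal. Hence $\sigma_*^2$ depends on the design only through the exposure probabilities.

Put $A_i^s=\sum_{t,j}c_{st}a_{ij}^{st}$ and $B_j^t=\sum_{s,i}c_{st}b_{ij}^{st}$. The same orthogonality gives
$$(IJ)^2\operatorname{Var}T^*=\sum_{i,s}\frac{\mathbb E(A_i^s)^2}{\pi_s}+\sum_{j,t}\frac{\mathbb E(B_j^t)^2}{\rho_t}+\sum_{i,j,s,t}\frac{c_{st}^2\,\mathbb E(r_{ij}^{st})^2}{\pi_s\rho_t}.\tag{13}$$

With $F=T-T^*$, it suffices to bound $\mathbb E[F(T^*-\tau)]$. Apply Lemma C.1 to the $a$, $b$ and $r$ terms of $T^*-\mathbb E\tau$, with $\Theta=\{B\}$, $\{S\}$ and $\{B,S\}$ respectively. For instance, the $a$ terms contribute
$$\frac1{IJ}\,\mathbb E\Big[\Delta_{\{B\}}\sum_{i,s}A_i^s(U_i^s)/\pi_s\Big].$$
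In each of the three contributions the summands are orthogonal. By Cauchy–Schwarz and (13), each is at most $C\Delta\sqrt{\operatorname{Var}T^*}$ in absolute value.

Finally, $|\mathbb E[F(\tau-\mathbb E\tau)]|\le\Delta\sqrt{\operatorname{Var}\tau}$. Since $\tau=\mathbb E_WT^*$, we have $\operatorname{Var}\tau\le\operatorname{Var}T^*$. ∎

### C.2 The structure of a limit population

The sampled arrays are separately exchangeable, and blocks sharing no row and no column are independent. Both properties pass to weak limits. The Aldous–Hoover theorem [Ald81; Kal05, Chapter 7] states that an array with these properties can be written as
$$(X_{kl},Y_{kl})=\Psi(U_k,V_l,\epsilon_{kl}),$$
for a measurable $\Psi$ and independent uniform variables on $[0,1]$.

**Lemma C.2.** *There is a $\sigma$-field $\mathcal Z$ containing all the covariates such that, conditionally on $\mathcal Z$, the outcomes follow a two-way model with buyer and seller variables $U_k,V_l$. If $r$ is its residual term and $\tilde a_k=\bar Y_{k\bullet}-\mathbb E[\bar Y_{k\bullet}\mid\mathcal Z]$, then $\tilde a_k$ is a function of $U_k$, and*
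$$(1-\mathbb E_{-B})\bar Y_{0\bullet}=\tilde a_0,\qquad(1-\mathbb E_{-S})(1-\mathbb E_{-B})Y_{00}=r_{00}.$$
*The symmetric statement holds for sellers.*

*Proof.* Let $\phi$ range over a countable dense subset of $C([0,1]^p)$, and let $(e_q)$ be an orthonormal basis of $L^2[0,1]$. Put $k_\phi(u,v)=\mathbb E[\phi(X_{00})\mid U_0=u,V_0=v]$, and define
$$\xi_k=\Big(\int k_\phi(U_k,v)e_q(v)\,dv\Big)_{\phi,q},\qquad\zeta_l=\Big(\int k_\phi(u,V_l)e_q(u)\,du\Big)_{\phi,q}.$$

Expanding in the basis shows that $k_\phi(U_k,V_l)$ is a function of $(\xi_k,V_l)$, and also a function of $(U_k,\zeta_l)$. Since $U_k$ and $V_l$ are independent, it is a function of $(\xi_k,\zeta_l)$. So the law of $X_{kl}$ given $(U,V)$ depends only on $(\xi_k,\zeta_l)$. Consequently $X$ is independent of $(U,V)$ given $(\xi,\zeta)$.

Take $\mathcal Z=\sigma(\xi,\zeta,X)$. Given $\mathcal Z$, the $U_k$ and $V_l$ are independent, with their conditional laws given $\xi_k$ and $\zeta_l$. Given $(U,V,X)$, the $Y_{kl}$ are independent, with laws determined by $(U_k,V_l,X_{kl})$. This is a two-way model, with fresh pair-level noise variables.

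By the law of large numbers, $\bar Y_{k\bullet}=\mathbb E[Y_{k0}\mid U_k]$. Its conditional mean given $\mathcal Z$ depends only on $\xi_k$. Hence $\tilde a_k$ is a function of $U_k$.

It remains to identify $\mathbb E_{-B}$. Given $V$, the rows of $(X,Y)$ are i.i.d. Their common law is the limit of the empirical laws of rows $1,2,\dots$, and the array is independent of $V$ given this law. Thus, for functions of the array, adding $V$ to the conditioning does not change $\mathbb E_{-B}$.

Once $V$ is added, $\mathcal Z$ is known, because each coordinate of $\xi_k$ is the limiting average of $\phi(X_{kl})e_q(V_l)$ over $l$. Given $(\mathcal Z,V)$, the rows of $Y$ are independent. Therefore
$$\mathbb E_{-B}\bar Y_{0\bullet}=\mathbb E[\bar Y_{0\bullet}\mid\mathcal Z],\qquad\mathbb E_{-B}Y_{00}=\mathbb E[Y_{00}\mid\mathcal Z,V]=m_{00}+b_{00}.$$

In particular, $a_{00}+r_{00}=(1-\mathbb E_{-B})Y_{00}$ is a function of the array. It is also a function of $(\mathcal Z,V_0,Y_{00})$. The same argument with columns gives
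$$\mathbb E_{-S}(a_{00}+r_{00})=\mathbb E[a_{00}+r_{00}\mid\mathcal Z,U]=a_{00}.$$
Subtracting proves the last identity. ∎

### C.3 Proof of Theorem 2(b)

Form $\tilde a^B$ and $r^{BS}$ as in (4), and define
$$Q_B=\langle D\tilde a^B\rangle=\sum_{s,t} c_{st}\langle(\alpha^s-1)\tilde a^{st}\rangle,$$
$$Q_{BS}=\langle DD'r^{BS}\rangle=\sum_{s,t} c_{st}\langle(\alpha^s-1)(\beta^t-1)r^{st}\rangle.$$

The variables $\tilde a_i^B$ are orthogonal, with second moment $v_*^B$ by Lemma C.2. Moreover, $\mathbb E[Y^B_{i'j}\tilde a_i^B]$ equals $v_*^B$ if $i'=i$ and vanishes otherwise. Similarly, the $r_{ij}^{BS}$ are orthogonal, and $\mathbb E[Y^{BS}_{i'j'}r^{BS}_{ij}]$ equals $v_*^{BS}$ if the pairs coincide and vanishes otherwise. By Appendix A,
$$\mathbb EQ_\theta^2=\mathbb E[\hat\tau_0Q_\theta]=v_*^\theta/n_\theta,\qquad\theta\in\{B,BS\}.$$

Condition on $\mathcal Z$, expand the weights in $Q_\theta$, and apply Lemma C.1 with $F=T-\hat\tau_0$. For $Q_B$ we use $\Theta=\emptyset$ and $\{B\}$. For $Q_{BS}$ we use all four subsets. Each resulting term pairs a bias $\Delta_\Theta$ with an average of $n_\theta$ bounded orthogonal variables. Thus
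$$|\mathbb E[(T-\hat\tau_0)Q_\theta]|\le C\Delta/\sqrt{n_\theta}.$$

Under the design, $Q_\theta$ is orthogonal to constants and to the two parts of $T$ other than $T^\theta$. Therefore
$$\frac{\mathbb E\,v^\theta(T)}{n_\theta}=\mathbb E(T^\theta)^2\ge2\,\mathbb E[TQ_\theta]-\mathbb EQ_\theta^2\ge\frac{v_*^\theta}{n_\theta}-\frac{C\Delta}{\sqrt{n_\theta}}.$$
The seller case is symmetric. ∎

## Appendix D. Remaining Proofs for Section 3

### D.1 Proof of Theorem 2(a)

Given the anchors, Theorem 1 applies with $d\le M^{2pM}=n^{o(1)}$. This proves unbiasedness.

Merging ensures that $(H_j)_{ii}\le I^{-1/2}$ and $(G_i)_{jj}\le J^{-1/2}$. Since $\operatorname{tr}G\le dI$ and $\operatorname{tr}H\le dJ$, we get $\Lambda\le d\sqrt n$. Also $L\le\max(I,J)$. All three remainders in Theorem 1 therefore tend to zero, uniformly over populations and anchors.

Write $\|\cdot\|_{\rm av}$ for the root mean square of a vector or matrix. Each $v^\theta$ is convex in the estimator. It thus suffices to prove
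$$\limsup\mathbb E\big\|\text{row means of }(y^B-Hy^B)\big\|_{\rm av}^2\le v_*^B,\tag{14}$$
$$\limsup\mathbb E\|y^{BS}-\Pi y^{BS}\|_{\rm av}^2\le v_*^{BS},\tag{15}$$
and the seller version of (14). The expectations here are over the anchors.

Let $\tilde H_j$ be the projection before merging. At most $d\sqrt I$ buyers change parts in the merge, which gives the following fact.

> **(M)** A vector that is bounded by $A$ and constant on the unmerged parts is within $2A(d/\sqrt I)^{1/2}$ of the range of $H_j$, in the norm $\|\cdot\|_{\rm av}$.

**Proof of (15).** By (7), $v_*^{BS}=\mathbb E(Y_{00}^{BS}-F_1-F_2)^2$, where
$$F_1=\mathbb E_{-B}Y_{00}^{BS},\qquad F_2=\mathbb E_{-S}(Y_{00}^{BS}-F_1).$$
Fix $\varepsilon>0$. Continuous functions of finitely many coordinates are dense in $L^2$. So there are $R_0$ and continuous functions $\phi_1,\phi_2$ of the entries with $k,l\le R_0$ such that
$$\mathbb E(Y_{00}^{BS}-\phi_1-\phi_2)^2\le v_*^{BS}+\varepsilon.$$
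Here $\phi_1$ uses no outcome in row $0$, and $\phi_2$ uses no outcome in column $0$.

For large $n$ we have $R>R_0$. Evaluate $\phi_1$ and $\phi_2$ on the finite population at rows $(i,i_1,\dots,i_{R_0})$ and columns $(j,j_1,\dots,j_{R_0})$. As $(i,j)$ varies, this defines matrices $\Phi_1$ and $\Phi_2$. Assumption 2 gives
$$\limsup\mathbb E\|y^{BS}-\Phi_1-\Phi_2\|_{\rm av}^2\le v_*^{BS}+\varepsilon.$$

For fixed $j$ and fixed anchors, $(\Phi_1)_{ij}$ depends on $i$ only through $X_{ij},X_{ij_1},\dots,X_{ij_{R_0}}$. By uniform continuity and (M), $\Phi_1$ is within $o(1)$ of the range of $H$, uniformly in the anchors. Likewise, $\Phi_2$ is within $o(1)$ of the range of $G$. Since $\Pi$ gives the best approximation from the sum of these ranges, letting $\varepsilon\downarrow0$ proves (15).

**Proof of (14).** Define the *class* of buyer $i$ as $([X_{ij_1}],\dots,[X_{ij_R}])$, and let $H^0$ average within classes. Let $\bar y$ be the vector of row means of $y^B$, and put $w_j=(\tilde H_j-H^0)y^B_{\cdot j}$. The vector in (14) equals
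$$(\bar y-H^0\bar y)-\frac1J\sum_jw_j+\frac1J\sum_j(\tilde H_j-H_j)y^B_{\cdot j}.\tag{16}$$
Since $H_j=H_j\tilde H_j$, fact (M) shows that the last term is $o(1)$.

For the first term, approximate $\mathbb E_{-B}\bar Y_{0\bullet}^B$ by a continuous function $\phi$ of finitely many entries, using no outcome in row $0$. Choose it so that $\mathbb E(\bar Y^B_{0\bullet}-\phi)^2\le v_*^B+\varepsilon$.

A row mean is within $C/\sqrt q$, in $L^2$, of the average of $q$ sampled entries in that row. This holds both in the finite populations and in the limit. Hence Assumption 2 implies
$$\mathbb E(\bar y_{i_0}-\phi)^2\to\mathbb E(\bar Y^B_{0\bullet}-\phi)^2,$$
where $\phi$ on the left is evaluated on the sampled array.

Identify the finitely many sampled sellers used by $\phi$ with the first anchor sellers, and condition on the other sampled buyers. Then $\phi$ depends on $i_0$ only through its covariates with those sellers. So it is uniformly within $o(1)$ of a function of the class of $i_0$. Letting $\varepsilon\downarrow0$, we obtain
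$$\limsup\mathbb E\|\bar y-H^0\bar y\|_{\rm av}^2\le v_*^B.$$

It remains to show that the middle term of (16) vanishes. This term is the effect of the seller-specific regressions on the buyer part of the variance.

Let $\iota$ be a uniform buyer and set $x_j=[X_{\iota j}]$. Given the class of $\iota$, the variable $w_j(\iota)$ is a bounded, centered function of $x_j$. Pinsker's inequality and Jensen's inequality give
$$|\mathbb E_\iota[w_j(\iota)w_{j'}(\iota)]|\le C\,\mathrm{MI}(x_j;x_{j'}\mid x_{j_1},\dots,x_{j_R})^{1/2},$$
where MI is conditional mutual information, with all seller indices held fixed.

Let $\mathsf h_q$ be the conditional entropy of $x_j$ given $x_{j_1},\dots,x_{j_q}$, averaged over independent uniform $j,j_1,\dots,j_q$. Then $0\le\mathsf h_q\le p\log M$. For $R=q$, the mutual information above, averaged over $j$, $j'$ and the anchors, equals $\mathsf h_q-\mathsf h_{q+1}$. These differences telescope when we average over $R$. Therefore
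$$\mathbb E\Big\|\frac1J\sum_jw_j\Big\|_{\rm av}^2\le C\Big(\frac{\mathsf h_M-\mathsf h_{2M}}M\Big)^{1/2}\le C\Big(\frac{p\log M}M\Big)^{1/2}\to0.$$
This proves (14). The seller case is symmetric. ∎

### D.2 Proof of Theorem 2(c)

Sample the population from $P$, and fix a continuous function of finitely many entries. Its average over uniformly sampled indices has mean within $O(1/n)$ of its $P$-mean. It has variance $O(1/n)$, because blocks sharing no row or column are independent. So the populations converge to $P$ in probability.

The coefficients $v^\theta(\hat\tau_{\rm eff})$ are uniformly bounded by Appendix D.1. Applying part (a) along almost surely convergent subsequences gives $\limsup\mathbb E\,v^\theta(\hat\tau_{\rm eff})\le v_*^\theta$. Part (b) gives the reverse inequality.

In case (i), the claim about total variance follows from (1) and part (b). In case (ii), Theorem 1 gives $v^B=v^S=0$ for every choice of anchors. Only the interaction term of (1) remains, and the claim again follows from part (b). ∎

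### D.3 Proof of Corollary 3

By (5), $v^\theta(\hat\tau_\gamma)=\nu^\theta(y^\theta-X\gamma^\theta)$ for a bounded vector $\gamma^\theta\in\mathbb R^p$. If the corollary failed, it would fail by a fixed amount along some sequence. We may assume that this sequence satisfies Assumption 2 and that $\gamma^\theta$ converges.

Up to factors tending to one, each $\nu^\theta$ is the expectation of a polynomial in a sampled $2\times2$ block. It therefore converges. Put $Z=Y^\theta-X\gamma^\theta$ in the limit array.

For $\theta=B$, the limit is $\operatorname{Var}(\bar Z_{0\bullet})$. This is at least $v_*^B$, since $\mathbb E_{-B}$ conditions on all the covariates. The case $\theta=S$ is symmetric.

For $\theta=BS$, the limit is the second moment of $Z_{00}-\bar Z_{0\bullet}-\bar Z_{\bullet0}+\mathbb EZ_{00}$. By Lemma C.2, the inner product of this variable with $r_{00}^{BS}$ is $v_*^{BS}$. By Cauchy–Schwarz, its second moment is at least $v_*^{BS}$.

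In each case Theorem 2(a) gives a contradiction. ∎

### D.4 Proof of Proposition 4

Let $e_i^s$ be the $i$th row mean of $(1-H)\sum_tc_{st}y^{st}$, averaged over the anchors. These numbers are bounded, because each $H_j$ takes averages. By (11), the buyer part of $\hat\tau_{\rm eff}$ is
$$\frac1I\sum_iD_i(\kappa_1e_i^1+\kappa_0e_i^0)+o_{L^2}(n^{-1/2}).\tag{17}$$
The seller part has the analogous form. The interaction part is $O_{L^2}((IJ)^{-1/2})$.

Hájek's theorem [Háj60] states that, for treated fractions bounded away from zero and one, the standardized sum $\sum_iD_iw_i$ is asymptotically standard normal if
$$\max_i(w_i-\bar w)^2\Big/\sum_i(w_i-\bar w)^2\to0.$$
After multiplication by $\sqrt n$, the coefficients in (17) are $O(I^{-1/2})$. So along any subsequence on which its variance converges, the scaled buyer part has a centered normal limit, possibly degenerate. The same holds for the independent seller part. The lower bound on the total variance now gives the central limit theorem.

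For a buyer in state $s$, the error $\hat e_i-e_i^s$ comes from replacing $1$ by $\beta^t$ and $Hy$ by $\hat h$. Lemma A.1 and (10) give
$$\mathbb E\,\frac1I\sum_{i:W_i^B=s}(\hat e_i-e_i^s)^2\le C\Big(\frac1J+\frac dI\Big)\to0.$$
Applying Lemma A.1 to the bounded numbers $(e_i^s)^2$, the buyer term of $\hat\sigma^2$ is therefore
$$\frac1{I^2}\sum_{i,s}\frac{(e_i^s)^2}{\pi_s}+o_p(1/I).$$

Since $\sum_s\pi_s\kappa_s^2=1$, Cauchy–Schwarz gives $(\kappa_1e_i^1+\kappa_0e_i^0)^2\le\sum_s(e_i^s)^2/\pi_s$. Combining this with (17) and its seller version yields
$$\hat\sigma^2\ge\operatorname{Var}_W(\hat\tau_{\rm eff})-o_p(1/n).$$
Together with the central limit theorem, this proves the coverage claim. ∎
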